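\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Almost first-order convergence of scenario trees for multistage
stochastic variational inequalities from strongly convex stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained stochastic control problem becomes a multistage stochastic
variational inequality when time is divided into $N$ stages and the Wiener
increments are replaced by scaled samples from a fixed bounded distribution. We
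estimate the error of this approximation for affine dynamics with coefficients
that are Lipschitz in time, and nonnegative convex costs with Lipschitz
gradients, under a strong convexity condition. The diffusion may be controlled
and degenerate, the control set is any nonempty closed convex set, and all
dimensions are arbitrary. If the distribution matches the Gaussian moments up to
order three, the optimal values differ by $O(N^{-1+\eps})$ for every $\eps>0$.
In particular, $2d$ branches per node suffice for a $d$-dimensional Wiener
process. If two moments are matched, the error is $O(N^{-1/2})$. Examples show
that the exponents $1$ and $1/2$ cannot be increased, and that without strong
convexity the error can be of order $1/\log N$.
\end{abstract}

\section{Introduction}

Variational inequalities describe optimality and equilibrium under constraints.
When decisions are taken in sequence, and each may use only the information
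observed so far, the appropriate model is the multistage stochastic variational
inequality (MSVI) of Rockafellar and Wets \cite{RW}. On a finite scenario tree,
a monotone MSVI can be solved by progressive hedging \cite{RS} or by the
prediction-correction ADMM of You and Zhang \cite{YZ}.

The application that motivates \cite{YZ} is continuous-time stochastic control,
with a constrained control acting on both drift and diffusion. There the state
equation is discretized in $N$ steps, and each Wiener increment is replaced by a
normalized sum of $\ell$ random signs, with $\ell$ taken large. The convergence
theorem of \cite{YZ} concerns the algorithm on a fixed MSVI. It leaves open how
close that MSVI is to the control problem, and how much branching is needed to
make it close.

Two kinds of answer are available. The first is qualitative. Weak convergence
methods \cite{KD} and epi-convergence \cite{Pen} give consistency of discrete
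approximations, without rates. In practice trees are often built by matching a
few moments \cite{HW}.

The second kind views dynamic programming on the tree as a semi-Lagrangian
scheme for the Bellman equation \cite{CF}. If three moments are matched and the
value function is smooth, with four bounded space derivatives, then Taylor
expansion gives order one. With control constraints and a degenerate diffusion
this smoothness is not available. The standard substitute is Krylov's method of
shaking the coefficients \cite{Kry}. For Lipschitz data it gives order $1/4$ for
such schemes \cite{BJ} and for piecewise constant policies \cite{JPR}, and
one-sided orders below $1/2$ for Gauss--Hermite trees \cite{PR}. See \cite{Tan}
for path-dependent problems. These results allow nonlinear dynamics. For
linear-convex problems, including mean field ones, order $1/2$ for the values is
proved in \cite{RSTZ}, with Gaussian increments and an uncontrolled diffusion.
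We know of no earlier bound of order above $1/2$ for trees with fixed branching
and a controlled degenerate diffusion that avoids assuming higher smoothness of
the value function.

In this paper we show that for strongly convex problems the smooth rate
essentially survives. We assume affine dynamics, nonnegative convex costs with
Lipschitz gradients, Lipschitz dependence on time, and strong convexity either
of the running cost in the control, or of the terminal cost when the control
enters the diffusion uniformly injectively. Let $v^*$ be the optimal value, and
let $v^N$ be the optimal value on the tree generated by a fixed distribution
with bounded support, mean zero and identity covariance. Theorem \ref{main}
states that $|v^N-v^*|\le CN^{-1/2}$, and that
\[
|v^N-v^*|\le C_\eps N^{-1+\eps}\quad\text{for every }\eps>0
\]
if the third moments vanish. Under these assumptions, the random walk
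approximation of \cite{YZ} is thus almost of first order already for $\ell=1$.
Theorem \ref{sol} gives a corresponding estimate for expectations of functions
of the solution of the MSVI.

The proof interpolates between the tree and the Gaussian Euler scheme, and
differentiates the optimal value along the interpolation. This combines
Lindeberg's replacement with the idea of Evans's adjoint method \cite{Ev}. The
derivative is formally a sum of fourth derivatives of the value function,
whereas only two derivatives are bounded. One more is recovered in mean square
along the optimal path, by a submartingale argument related to the estimates for
stochastic Riccati equations in \cite{Tang} and to the path regularity theorem
of \cite{Zh}. The last derivative is moved onto the law of the optimal state.
For this we prove that the state carries very little information about the most
recent noise: the total over all $N$ stages is at most a power of $\log N$.
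Related continuous-time ideas are the Fokker--Planck estimates of \cite{LL} and
the use of entropy for vanishing viscosity rates in \cite{CD}. A new difficulty
in discrete time is that the optimal transition maps need not be injective.

The paper is arranged as follows. Section 2 collects probabilistic tools and
defines the problems. Section 3 proves the error estimates. Section 4 treats
finite trees and gives examples, and Section 5 contains closing remarks. One
lemma is proved in the Appendix.

\section{Preliminaries}

\subsection{Concepts and results in probability}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices. The standard
Gaussian measures on $\R^d$ and $\R^n$ are $\gamma$ and $\phi$, and $\gamma_a$
is the centered Gaussian measure on $\R^d$ with covariance $aI$. Measures are
identified with their densities when these exist. The norm of $L^2(\phi)$ is
$\|\cdot\|$. The letter $G$, with or without an index, denotes a random vector
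of law $\phi$ that is independent of all other sources of randomness. We use
Hermite expansions and the Gaussian Poincar\'e inequality
$\operatorname{Var}_\gamma\psi\le\int|\nabla\psi|^2d\gamma$.

The entropy of a random vector $X$ in $\R^n$ with density $\mu$ is
$\Ent(X)=\Ent(\mu)=-\int\mu\log\mu$. The Hellinger distance is defined by
$d_H(\mu,\mu')^2=\int(\sqrt\mu-\sqrt{\mu'})^2$. The following facts are
standard (see \cite{CT}). They will be used only for bounded densities with
finite second moments.
\begin{enumerate}[(E1)]
\item $\Ent$ is concave in $\mu$, and $\Ent(X+Y)\ge\Ent(X)$ if $Y$ is
independent of $X$.
\item $\Ent(X)\le\frac n2\log(2\pi e\,\E|X|^2/n)$, and $\Ent(hG)\ge n\log h$ for
$h>0$.
\item If $M$ is $C^1$, and is injective with Jacobian determinant between two
positive constants on a set carrying the law of $X$, then
$\Ent(M(X))=\Ent(X)+\E\log\det\nabla M(X)$.
\item If $\mu=\int\mu^\xi\,\pi(d\xi)$ for a probability measure $\pi$, then
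\[
\Ent(\mu)-\int\Ent(\mu^\xi)\,\pi(d\xi)
=\int\mathrm{KL}(\mu^\xi\,\|\,\mu)\,\pi(d\xi)
\ge\int d_H(\mu^\xi,\mu)^2\,\pi(d\xi).
\]
\end{enumerate}
The first part of the next lemma is a form of the Wasserstein continuity of
entropy \cite{PW}.

\begin{lemma}\label{prob}
\begin{enumerate}[{\rm i)}]
\item If $Y$ is square integrable and $|Y'-Y|\le a$, then
$|\Ent(Y'+hG)-\Ent(Y+hG)|\le\sqrt n\,a/h$.
\item If $T$ is bounded and $\delta=d_H(\mu,\mu')$, then
\[
|\mu'(T)-\mu(T)|\le2\delta\,\mu(T^2)^{1/2}+\delta^2\sup|T|,\qquad
\mu'(T^2)\le2\mu(T^2)+2\delta^2\sup T^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_t$ be the density of $Z_t=Y+t(Y'-Y)+hG$. Differentiation gives
$\frac d{dt}\Ent(Z_t)=-\E\ip{\nabla\log\mu_t(Z_t)}{Y'-Y}$ and
$\nabla\log\mu_t(Z_t)=-\E[G\,|\,Z_t]/h$. This proves i). For ii), put
$e=\sqrt{\mu'}-\sqrt\mu$ and use $\mu'-\mu=2e\sqrt\mu+e^2$ and
$\mu'\le2\mu+2e^2$.
\end{proof}

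Throughout, $\nu$ is a probability measure on $\R^d$ with \emph{bounded support,
mean zero and identity covariance}. We say that its third moments vanish if
$\int\xi^j\xi^k\xi^l\,\nu(d\xi)=0$ for all coordinates $j,k,l$. This hypothesis
enters only through the following factorization.

\begin{lemma}\label{kernel}
Suppose that the third moments of $\nu$ vanish, and put
$\rho_k=\partial_k\gamma_{1/2}$. There are signed densities
$\kappa_1,\dots,\kappa_d$ that annihilate all polynomials of degree at most two,
satisfy $(1+|\eta|)\kappa_k(\eta)/\gamma(\eta)\in L^2(\gamma)$, and give
\begin{equation}\label{factor}
\gamma*(\nu-\gamma)=\sum_{k=1}^d\rho_k*\kappa_k .
\end{equation}
Moreover, $\int\rho_k=0$ and $|\rho_k|\le C\gamma$.
\end{lemma}

\begin{proof}
The function $\psi=(\gamma_{1/2}*\nu-\gamma_{3/2})/\gamma$ belongs to
$L^2(\gamma)$ and is orthogonal to the polynomials of degree at most three.
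Write its Hermite expansion as $\psi=\sum_{j\ge4}\psi_j$ and put
$\chi=\sum_{j\ge4}\psi_j/j$. Then
$\gamma\psi=-\operatorname{div}(\gamma\nabla\chi)$. Set
$\kappa_k=-\gamma\,\partial_k\chi$. Convolving
$\gamma\psi=\sum_k\partial_k\kappa_k$ with $\gamma_{1/2}$ gives \eqref{factor}.
The expansion of $\partial_k\chi$ starts at degree three. On the Hermite
polynomials of degree $j$, differentiation and multiplication by a coordinate
both have norm $O(\sqrt j)$ and change the degree by one. This gives the
integrability. The claims on $\rho_k$ are immediate.
\end{proof}

\subsection{Stochastic control and multistage stochastic variational
inequalities}

Let $W$ be a $d$-dimensional Wiener process and let $U\subset\R^m$ be nonempty,
closed and convex. Consider
\begin{equation}\label{sde}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
where the drift and the columns of $\sigma$ are affine, with deterministic
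coefficients:
\[
b=A(t)x+B(t)u+a(t),\qquad \sigma^k=A_k(t)x+D_k(t)u+a_k(t),\quad k=1,\dots,d.
\]
A control is admissible if it is $U$-valued, square integrable and progressively
measurable for the filtration of $W$. Let $v^*$ be the infimum, over admissible
controls, of
\[
J(u)=\E\Big[\int_0^1f(t,x(t),u(t))\,dt+g(x(1))\Big].
\]

Put $h=1/N$, $s=\sqrt h$ and $t_i=ih$. Let $\xi_0,\dots,\xi_{N-1}$ be
independent with law $\nu$. For a square integrable random vector
$u=(u_0,\dots,u_{N-1})$ define
\[
x_{i+1}=x_i+hb(t_i,x_i,u_i)+s\sigma(t_i,x_i,u_i)\xi_i,\qquad
J^N(u)=\E\Big[\sum_{i=0}^{N-1}hf(t_i,x_i,u_i)+g(x_N)\Big].
\]
Let $\mathcal C$ be the set of $u$ with all $u_i\in U$ almost surely. Let
$\mathcal N$ be the nonanticipativity subspace, on which $u_i$ is a function of
$\xi_0,\dots,\xi_{i-1}$. The associated MSVI, as in \cite{YZ}, is to find
$u^N\in\mathcal C\cap\mathcal N$ such that
\begin{equation}\label{msvi}
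-DJ^N(u^N)\in N_{\mathcal C\cap\mathcal N}(u^N),
\end{equation}
where the right side is the normal cone. For convex costs this says that $u^N$
attains $v^N:=\inf_{\mathcal C\cap\mathcal N}J^N$.

\section{Approximation and convergence analysis}

We impose the following conditions, with constants $L,\beta>0$.
\begin{enumerate}
\item[(A1)] $A,B,a,A_k,D_k,a_k$ are bounded by $L$ and $L$-Lipschitz on $[0,1]$.
\item[(A2)] $f(t,\cdot,\cdot)$ and $g$ are nonnegative and convex, have
$L$-Lipschitz gradients, and are at most $L$ at the origin. With $\theta=(x,u)$,
\[
|f(t,\theta)-f(t',\theta)|\le L|t-t'|(1+|\theta|^2),\qquad
|\nabla f(t,\theta)-\nabla f(t',\theta)|\le L|t-t'|(1+|\theta|).
\]
\item[(A3)] Either (a) $f-\frac\beta2|u|^2$ is convex in $(x,u)$ for all $t$, or
(b) $g-\frac\beta2|x|^2$ is convex and
$\sum_kD_k(t)^\top D_k(t)\succeq\beta I$ for all $t$.
\end{enumerate}

\begin{example}
The constrained Mayer problem of \cite[Example 2.2]{YZ} satisfies (A1), (A2) and
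(A3)(b) when its coefficients are Lipschitz, its weight matrix is positive
definite, $D$ is uniformly injective and the target is deterministic. So does
\cite[Example 4.2]{YZ}, once the target trajectory is subtracted from the state.
Condition (b) is not an ellipticity condition, since $\sigma$ may have low rank
or vanish.
\end{example}

Below, $C$ and $c$ are positive constants that depend only on $n,m,d,L,\beta$,
$|x_0|$, $\operatorname{dist}(0,U)$ and $\nu$. They may change from line to
line, also when $C$ is an exponent. We write $a\lesssim b$ if
$a\le C_\eps N^\eps b$ for every $\eps>0$. The values $v^N$ and $v^*$ are
bounded, so we may and do assume that $N$ is large. We put $w(x)=1+|x|$.

In case (b), Young's inequality gives
\begin{equation}\label{coer}
2\ip x{Ax+Bu}+\sum_k|A_kx+D_ku|^2\ge\tfrac\beta4|u|^2-C|x|^2 .
\end{equation}
Apply this to the difference of two states, by It\^o's formula or step by step.
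It shows that the mean square distance of the terminal states dominates the
squared distance of the controls. Hence, in both cases, $J$ and
$J^N|_{\mathcal N}$ are strongly convex, with modulus $c$, for the squared norms
$\E\int_0^1|u|^2dt$ and $\sum_ih\E|u_i|^2$. In particular there is a unique
optimal control $u^*$, and \eqref{msvi} has a unique solution.

\subsection{An interpolating family of problems}

Fix $p\in[0,1]$. From now until the end of the proof of Theorem \ref{main}, the
$\xi_i$ have the law
\[
\nu_p=(1-p)\nu+p\gamma .
\]
We also add a small noise $hG_i$ at each step. Define $V_N=g$ and
\begin{align*}
Q_i(x,u)&=hf(t_i,x,u)+\E V_{i+1}\big(x+hb(t_i,x,u)+s\sigma(t_i,x,u)\xi_i+hG_i\big),\\
V_i(x)&=\min_{u\in U}Q_i(x,u).
\end{align*}
Let $u_i(x)$ be the minimizer, and let $b_i(x)$, $\sigma_i(x)$ be the values of
$b$, $\sigma$ at $(t_i,x,u_i(x))$. The optimal chain is
\[
X_0=x_0,\qquad X_{i+1}=M_i(X_i,\xi_i)+hG_i,\qquad
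M_i(x,\eta):=x+hb_i(x)+s\sigma_i(x)\eta .
\]
We write $v(p)=V_0(x_0)$, and $\E_i$ for the expectation given
$(\xi_j,G_j)_{j<i}$. All constants are independent of $p$.

\begin{lemma}\label{basic}
The function $V_i$ is convex, $\nabla V_i$ is $C$-Lipschitz, and
$|\nabla V_i|\le Cw$. In case {\rm(b)}, $V_i$ is $c$-strongly convex. In both
cases $Q_i(x,\cdot)$ is $ch$-strongly convex, $|u_i|\le Cw$, and $u_i$ is
$(C/s)$-Lipschitz. Each moment of $X_i$ is bounded uniformly in $i,N,p$.
Finally, $|v(0)-v^N|\le Ch$.
\end{lemma}

\begin{proof}
Convexity is preserved by partial minimization. For fixed $u$, the next state is
affine in $x$ with matrix
\[
\Lambda_i=I+hA(t_i)+s\sum_k\xi_i^kA_k(t_i),\qquad
\E\Lambda_i^\top\Lambda_i\preceq(1+Ch)I .
\]
So if $V_{i+1}-\frac K2|x|^2$ is concave, then so is $V_i-\frac{K'}2|x|^2$ with
$K'=(1+Ch)K+Lh$. Together with convexity, this gives the Lipschitz bound on
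$\nabla V_i$. A constant control shows that $0\le V_i\le Cw^2$, and hence
$|\nabla V_i|\le Cw$.

In case (a), $Q_i(x,\cdot)$ is $\beta h$-strongly convex. In case (b), suppose
that $V_{i+1}$ is $K$-strongly convex. By \eqref{coer},
$Q_i-\frac K2[(1-Ch)|x|^2+\frac\beta4h|u|^2]$ is convex, and both strong
convexity claims follow by induction.

The gradient $\nabla_uQ_i$ is $Cs$-Lipschitz in $x$. At a fixed point of $U$ it
is bounded by $Chw(x)$, because $\E\xi_i=0$ and $\nabla V_{i+1}$ is Lipschitz.
Strong convexity now gives both bounds on $u_i$. The moment bounds are the usual
ones for an Euler scheme with coefficients of linear growth. Lastly,
\begin{equation}\label{small}
0\le\E V_{i+1}(x+hG)-V_{i+1}(x)\le Ch^2,
\end{equation}
so the added noise changes the value by at most $CNh^2$.
\end{proof}

Define a vector $y_i$ and a matrix $z_i$, with columns $z_i^k$, by
\[
y_i(x)=\E\nabla V_{i+1}(M_i(x,\xi_i)+hG_i),\qquad
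z_i(x)=s^{-1}\E\big[\nabla V_{i+1}(M_i(x,\xi_i)+hG_i)\,\xi_i^\top\big].
\]
Both are bounded by $Cw(x)$. The optimality condition and the envelope formula
$\nabla V_i(x)=\nabla_xQ_i(x,u_i(x))$ read
\begin{align}
-F_i&\in N_U(u_i), & F_i&:=\nabla_uf+B^\top y_i+\textstyle\sum_kD_k^\top z_i^k,
\label{foc}\\
\nabla V_i&=y_i+h\Gamma_i, &
\Gamma_i&:=\nabla_xf+A^\top y_i+\textstyle\sum_kA_k^\top z_i^k,\label{env}
\end{align}
with the data evaluated at $(t_i,x,u_i(x))$.

\subsection{Estimates along the optimal chain}

For $r>0$, define the rescaled Taylor remainder of $V_i$ and the oscillation of
$u_i$ by
\begin{align*}
R_i^r(x)(\zeta)&=r^{-2}\big[V_i(x+r\zeta)-V_i(x)-r\ip{\nabla V_i(x)}\zeta\big],
\qquad\zeta\in\R^n,\\
\omega_i(x,r)^2&=hr^{-2}\int|u_i(x+r\zeta)-u_i(x)|^2\,\phi(d\zeta).
\end{align*}
As a function of $\zeta$, the remainder lies between $0$ and $C|\zeta|^2$, and
its gradient is $C$-Lipschitz and vanishes at $0$. The next estimate controls
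the problem in a full neighborhood of $X_i$, including directions in which
$\sigma$ degenerates.

\begin{lemma}\label{trans}
For every $r>0$, with $C$ independent of $r$,
\[
\sum_{i=0}^{N-1}\E\Big[\|R^r_{i+1}(X_{i+1})-R^r_i(X_i)\|^2+\omega_i(X_i,r)^2\Big]\le C .
\]
\end{lemma}

\begin{proof}
Write $R=R_i^r(X_i)$ and $R'=R_{i+1}^r(X_{i+1})$. By strong convexity,
\[
V_i(X_i+r\zeta)+ch|u_i(X_i+r\zeta)-u_i(X_i)|^2\le Q_i(X_i+r\zeta,u_i(X_i)).
\]
The functions $V_i$ and $Q_i(\cdot,u_i(X_i))$ have the same value and gradient
at $X_i$. Subtracting this affine part and dividing by $r^2$ gives
\begin{equation}\label{sub}
R(\zeta)+chr^{-2}|u_i(X_i+r\zeta)-u_i(X_i)|^2\le\E_iR'(\Lambda_i\zeta)+Ch|\zeta|^2 .
\end{equation}
By Taylor's formula and $\E_i\xi_i=0$, the right side is at most
\[
\E_iR'(\zeta)+s\sum_k\E_i\big[\xi_i^k\ip{\nabla(R'-R)(\zeta)}{A_k\zeta}\big]+Ch|\zeta|^2 .
\]
Multiply by $1+R(\zeta)\ge1$ and integrate against $\phi$. After an integration
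by parts in $\zeta$, the middle term is at most
\[
Cs\,\E_i\big[|\xi_i|\,\|R'-R\|\big]\le\tfrac14\E_i\|R'-R\|^2+Ch .
\]
Since $2\int(1+R)(R'-R)\,d\phi=\|1+R'\|^2-\|1+R\|^2-\|R'-R\|^2$, we obtain
\[
c\,\omega_i(X_i,r)^2+\tfrac14\E_i\|R'-R\|^2
\le\tfrac12\E_i\|1+R'\|^2-\tfrac12\|1+R\|^2+Ch .
\]
Take expectations and sum over $i$.
\end{proof}

If $0<p<1$, put $\lambda=\nu+\gamma$ and $q=\min(p,1-p)$. If $p=1$, put
$\lambda=\gamma$ and $q=1$. In either case $\nu_p\le\lambda\le\nu_p/q$. Write
$R_i=R_i^s$ and define
\[
\alpha_i(x)^2=h+\int\|R_{i+1}(M_i(x,\eta))-R_i(x)\|^2\,\lambda(d\eta).
\]
Then $s\le\alpha_i\le C$. Since $\nabla V_{i+1}$ is Lipschitz,
\begin{equation}\label{shift}
\|R_{i+1}(x+hG)-R_{i+1}(x)\|\le Cs|G| .
\end{equation}
So Lemma \ref{trans} with $r=s$ gives
\begin{equation}\label{alpha}
\sum_{i=0}^{N-1}\E\,\alpha_i(X_i)^2\le C/q .
\end{equation}
Let $\bar V_i(x)=\E V_i(x+sG)$ and $P_i=\nabla^2\bar V_i$. Then
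$0\preceq P_i\preceq CI$, and $P_i\succeq cI$ in case (b).

\begin{lemma}\label{flat}
Let $0<p\le1$.
\begin{enumerate}[{\rm i)}]
\item For each $i<N$ and $x$ there are a polynomial $\pi$ of degree at most two
and a vector $\bar y$ such that the functions
\[
\eta\mapsto\frac{V_{i+1}(M_i(x,\eta))-\pi(\eta)}h,\qquad
\eta\mapsto\frac{\nabla V_{i+1}(M_i(x,\eta))-\bar y}s-P_i(x)\sigma_i(x)\eta
\]
have $L^2(\lambda)$ norms at most $Cw(x)^C\alpha_i(x)$.
\item For $i\le N-2$ and all $x,x'$,
\begin{align*}
&|b_{i+1}(x')-b_i(x)|+|\sigma_{i+1}(x')-\sigma_i(x)|\\
&\qquad\le C\big(w(x)+w(x')\big)^C
\big(\alpha_i(x)+\alpha_{i+1}(x')+\|R_{i+1}(x')-R_i(x)\|+|x'-x|\big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
i) Write $V=V_{i+1}$, $\bar V=\bar V_{i+1}$, $P=P_i(x)$, $\sigma=\sigma_i(x)$
and $\alpha=\alpha_i(x)$. Let $H_j$ be the tensor of Hermite polynomials of
degree $j$ on $\R^n$. By Gaussian integration by parts, at every point,
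\[
\int R_{i+1}H_j\,d\phi=
\begin{cases}
(\bar V-V)/h,&j=0,\\
(\nabla\bar V-\nabla V)/s,&j=1,\\
s^{j-2}\nabla^j\bar V,&j\ge2 .
\end{cases}
\]
Evaluate these at $M_i(x,\eta)$. By the definition of $\alpha$, each is within
$C_j\alpha$ of a constant in $L^2(\lambda)$, and for $j=2$ that constant is $P$.
By the cases $j=0,1$, it suffices to prove the claim with $\bar V$ in place of
$V$.

Let $\psi(\eta)=s^{-1}(\nabla\bar V(M_i(x,\eta))-\bar y)-P\sigma\eta$, with
$\bar y$ chosen so that $\int\psi\,d\gamma=0$. Then
$\nabla\psi=(\nabla^2\bar V-P)\sigma$ has $L^2(\gamma)$ norm at most $Cw\alpha$,
and so does $\psi$ by the Poincar\'e inequality. For $2\le j\le d$, the
derivative $\nabla^j\psi=s^{j-1}\nabla^{j+1}\bar V[\sigma,\dots,\sigma]$ is
within $Cw^j\alpha$ of a constant in $L^2(\gamma)$, and hence of its mean. That
mean is at most $C\|\nabla\psi\|_{L^2(\gamma)}$, by Gaussian integration by
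parts. Thus $\psi$ and its derivatives up to order $d$ have $L^2(\gamma)$ norms
at most $Cw^C\alpha$.

The gradient of $\eta\mapsto\bar V(M_i(x,\eta))/h$ is
$\sigma^\top\psi+\sigma^\top P\sigma\eta+\sigma^\top\bar y/s$. So this function
is a quadratic polynomial plus a function of $\gamma$-mean zero with gradient
$\sigma^\top\psi$. By the Poincar\'e inequality, the latter obeys the same
bounds as $\psi$. The Sobolev embedding $H^d\subset L^\infty$, on a ball
containing the support of $\nu$, bounds both functions in $L^2(\nu)$ as well.

ii) Since $\nu_p\le\lambda$ has mean zero and identity covariance, i) gives
$|z_i-P_i\sigma_i|\le Cw^C\alpha_i$. Here the shift $hG_i$ contributes at most
$Cs\le C\alpha_i$. By \eqref{foc}, $u_i(x)$ solves the variational inequality on
$U$ for the map
\[
u\mapsto\nabla_uf(t_i,x,u)+B(t_i)^\top y_i(x)
+\sum_kD_k(t_i)^\top P_i(x)\sigma^k(t_i,x,u)+e,
\]
where $e$ is a fixed vector with $|e|\le Cw(x)^C\alpha_i(x)$. By (A3), this map
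is $c$-strongly monotone. The same holds at $(i+1,x')$. Hence
$|u_{i+1}(x')-u_i(x)|$ is at most $C$ times the difference of the two maps at
$u_{i+1}(x')$. The formula for $j=2$ gives
$|P_{i+1}(x')-P_i(x)|\le C\|R_{i+1}(x')-R_i(x)\|$. Also
$|y_i(x)-\nabla V_{i+1}(x)|\le Csw(x)$, and
$|y_{i+1}(x')-\nabla V_{i+1}(x')|\le Chw(x')$ by \eqref{env}. With (A1) and
(A2), these estimates bound $|u_{i+1}(x')-u_i(x)|$ by the right side of the
claim. The claim follows because $b$ and $\sigma$ are affine.
\end{proof}

We next show that $X_{i+1}$ reveals little about $\xi_i$. For a fixed
$\xi\in\R^d$, let $\mu_i^\xi$ be the law of
\[
X^\xi=M_i(X_i,\xi)+hG_i .
\]
The law of $X_{i+1}$ is $\mu_i=\int\mu_i^\xi\,\nu_p(d\xi)$, and the mutual
information of $\xi_i$ and $X_{i+1}$ is
\[
I_i=\Ent(X_{i+1})-\int\Ent(\mu_i^\xi)\,\nu_p(d\xi).
\]

\begin{proposition}\label{info}
$\displaystyle\sum_{i=1}^{N-1}I_i\le C(\log N)^{2n+6}$.
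\end{proposition}

\begin{proof}
Put $r_0=h^3$ and $\vartheta=(\log N)^{-2}$. Let
$\tilde u_i(x)=\E u_i(x+r_0G)$, and let $\tilde M_i$ be $M_i$ with $\tilde u_i$
in place of $u_i$. The map $\tilde u_i$ is smooth, $(C/s)$-Lipschitz and bounded
by $Cw$, and
\begin{equation}\label{moll}
|\tilde M_i(x,\xi)-M_i(x,\xi)|\le Cr_0(1+|\xi|).
\end{equation}
Differentiating the Gaussian kernel and using the Cauchy--Schwarz inequality, we
also get
\begin{equation}\label{grad}
s|\nabla\tilde u_i(x')|\le C\omega_i(x,r_0)\qquad\text{if }|x'-x|\le r_0 .
\end{equation}
Define the closed set
\[
S_i=\{x:\ s|\tilde u_i(x')-\tilde u_i(x)|\le\vartheta|x'-x|\text{ for all }x'\},
\]
and put $\tau_i=\mathbb P(X_i\notin S_i)$. We proceed in three steps.

\emph{Step 1: the chain is rarely outside $S_i$.} Let $x\notin S_i$ and
$|x|\le N$. Choose $x'$ violating the defining inequality, and put $t=|x'-x|$.
Linear growth gives $\vartheta t\le Cs(1+|x|+t)$, so $t\le N$.

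If $t\le r_0$, then $\omega_i(x,r_0)\ge c\vartheta$ by \eqref{grad}. Otherwise
choose $r=2^jr_0$, $j\ge1$, with $r/2<t\le r$. By the Lipschitz bound,
$s|\tilde u_i-\tilde u_i(x)|\ge\vartheta t/2$ on a ball of radius $c\vartheta t$
about $x'$. Therefore
\[
c\vartheta^{n+2}\le hr^{-2}\int|\tilde u_i(x+r\zeta)-\tilde u_i(x)|^2\phi(d\zeta)
\le C\omega_i\Big(x,\sqrt{r^2+r_0^2}\Big)^2+C\omega_i(x,r_0)^2,
\]
where the second inequality follows from Jensen's inequality. In all cases,
$\omega_i(x,\cdot)^2\ge c\vartheta^{n+2}$ at one of at most $C\log N$ fixed
radii. Also $\mathbb P(|X_i|>N)\le Ch^2$. Markov's inequality and Lemma
\ref{trans} give
\begin{equation}\label{bad}
\sum_i\tau_i\le C(\log N)^{2n+5}.
\end{equation}

\emph{Step 2: the entropy lost in one transition.} Let $i\ge1$. Then $X_i$ has a
bounded density, and $n\log h\le\Ent(X_i)\le C$ by (E1) and (E2). Fix $\xi$ with
$|\xi|\le\log N$, and write $\tilde M=\tilde M_i(\cdot,\xi)$. For $x\in S_i$ and
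all $x'$,
\[
|\tilde M(x')-\tilde M(x)-(x'-x)|\le C(s+\vartheta)\log N\,|x'-x|\le\tfrac12|x'-x| .
\]
So $\tilde M$ is injective on $S_i$, and $\nabla\tilde M-I$ has operator norm at
most $1/2$ there. Let $X'$ and $X''$ have the laws of $X_i$ conditioned on $S_i$
and on its complement; terms with zero weight are omitted below. By (E1)--(E3),
\[
\Ent(\tilde M(X_i)+hG_i)\ge(1-\tau_i)\Ent(X')
+\E\big[1_{S_i}(X_i)\log\det\nabla\tilde M(X_i)\big]+\tau_i\,n\log h .
\]
The two conditional laws are carried by disjoint sets, so
\[
\Ent(X_i)=(1-\tau_i)\Ent(X')+\tau_i\Ent(X'')-\tau_i\log\tau_i-(1-\tau_i)\log(1-\tau_i).
\]
By (E2), $\Ent(X'')\le\frac n2\log(C/\tau_i)$. Moreover
$\tau\log(1/\tau)\le2\tau\log N+h^2$ for $\tau\in[0,1]$. Combining these facts
with \eqref{moll} and Lemma \ref{prob} i), we get
\begin{equation}\label{loss}
\Ent(\mu_i^\xi)\ge\Ent(X_i)+\E\big[1_{S_i}(X_i)\log\det\nabla\tilde M(X_i)\big]
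-C\tau_i\log N-Ch .
\end{equation}

\emph{Step 3: summation.} On $S_i$ we have
$\log\det\nabla\tilde M\ge\operatorname{tr}K-C|K|^2$, where
\[
K=\nabla\tilde M-I=h(A+B\nabla\tilde u_i)+s\sum_k\xi^k(A_k+D_k\nabla\tilde u_i).
\]
Integrate against $\nu_p$ over $\{|\xi|\le\log N\}$. This ball contains the
support of $\nu$, so the part of $\operatorname{tr}K$ that is linear in $\xi$
integrates to zero. By \eqref{grad}, the remaining terms are bounded by
$C(h+\omega_i(X_i,r_0)^2)$. The set $\{|\xi|>\log N\}$ has $\nu_p$-measure at
most $Ch^2$, and there $\Ent(\mu_i^\xi)\ge n\log h\ge\Ent(X_i)-C\log N$. Hence
\eqref{loss} yields
\[
I_i\le\Ent(X_{i+1})-\Ent(X_i)+C\big(h+\E\,\omega_i(X_i,r_0)^2+\tau_i\log N\big).
\]
Sum over $i$, and use Lemma \ref{trans}, \eqref{bad} and
$\Ent(X_N)-\Ent(X_1)\le C\log N$.
\end{proof}

\subsection{Convergence}

Polynomial weights are removed as follows. Suppose that $Z,Y\ge0$ have all
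moments bounded uniformly in $N$. Splitting according to whether $Z\le N^\eps$,
and using the H\"older and Markov inequalities, we get
\begin{equation}\label{weight}
\E[ZY]\lesssim\E Y+h .
\end{equation}
The Gaussian end of the interpolation is compared with \eqref{sde} in the
Appendix, with the following result.

\begin{lemma}\label{gauss}
Under {\rm(A1)--(A3)}, $|v(1)-v^*|\lesssim h$.
\end{lemma}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, and let $\nu$ have bounded support, mean zero and
identity covariance.
\begin{enumerate}[{\rm i)}]
\item For all $N$, $|v^N-v^*|\le CN^{-1/2}$.
\item If the third moments of $\nu$ vanish, then
$|v^N-v^*|\le C_\eps N^{-1+\eps}$ for all $N$ and every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{basic} and \ref{gauss}, it suffices to estimate $v(1)-v(0)$. We
use four steps.

\emph{Step 1: the derivative in $p$, and the proof of {\rm i)}.} Let $J_p(p')$
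be the cost of the feedback that is optimal for $p$, when the noise has law
$\nu_{p'}$. It is a polynomial in $p'$ of degree at most $N$, bounded on $[0,1]$
uniformly in $p$. Hence, for fixed $N$, $v(p')=\min_pJ_p(p')$ is Lipschitz, and
$v'(p)=J_p'(p)$ for almost every $p\in(0,1)$. For a signed measure $\kappa$ put
\[
T_i^\kappa(x)=\int V_{i+1}(M_i(x,\eta))\,\kappa(d\eta),
\]
and let $\kappa_0=\nu-\gamma$. Differentiate the law of one stage at a time. At
$p'=p$ the cost-to-go of the feedback is $V_{i+1}$, so \eqref{small} gives
\begin{equation}\label{deriv}
v'(p)=-\sum_{i=0}^{N-1}\E\,T_i^{\kappa_0}(X_i)+O(h).
\end{equation}

Call $\kappa$ \emph{admissible} if it annihilates the polynomials of degree at
most two and
\[
\int(1+|\eta|)|\psi(\eta)|\,|\kappa|(d\eta)\le C\|\psi\|_{L^2(\lambda)}
\quad\text{for all }\psi .
\]
The measure $\kappa_0$ is admissible, and so are the $\kappa_k$ of Lemma
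\ref{kernel}. For admissible $\kappa$, Lemma \ref{flat} i) gives
\begin{equation}\label{T}
|T_i^\kappa(x)|\le Ch\,w(x)^C\alpha_i(x).
\end{equation}
In particular each term of the sum in \eqref{deriv} is $O(h)$, and
$|v'(p)|\le C$. By \eqref{alpha} and the Cauchy--Schwarz inequality, we also
have $|v'(p)|\le C\sqrt{h/q}$. This is integrable in $p$, which proves i).

From now on the third moments of $\nu$ vanish. Fix $1\le i\le N-2$, and put
\[
[\rho,\kappa]=\int\E\,T_{i+1}^\kappa(X^\xi)\,\rho(d\xi),\qquad
\mathcal E_i=\E\,\alpha_i(X_i)^2+\E\,\alpha_{i+1}(X_{i+1})^2+I_i/q .
\]
Note that $\mathcal E_i\ge h$. By \eqref{alpha}, Proposition \ref{info} and
(E4),
\begin{equation}\label{E}
\sum_{i=1}^{N-2}\mathcal E_i\lesssim\frac1q,\qquad
\int d_H(\mu_i^\xi,\mu_i)^2\,\lambda(d\xi)\le\mathcal E_i .
\end{equation}

\emph{Step 2: if $\kappa$ is admissible, $|\rho|\le C\lambda$ and $\rho$ has
total mass zero, then}
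\begin{equation}\label{zero}
|[\rho,\kappa]|\lesssim h\,\mathcal E_i .
\end{equation}
Let $T$ be $T_{i+1}^\kappa$, set to zero where the weight $w^C$ in \eqref{T}
exceeds $N^\eps$. By the moment bounds, this truncation changes $[\rho,\kappa]$
by at most $C_\eps h^2$. We have $|T|\le ChN^\eps\alpha_{i+1}$ and
$\alpha_{i+1}\le C$. So Lemma \ref{prob} ii) gives
\[
|\mu_i^\xi(T)-\mu_i(T)|\le ChN^\eps\big(\mu_i(\alpha_{i+1}^2)+d_H(\mu_i^\xi,\mu_i)^2\big).
\]
The constant $\mu_i(T)$ integrates to zero against $\rho$. Hence \eqref{zero}
follows from \eqref{E}.

\emph{Step 3: if $\kappa$ is admissible and $|\rho|\le C\gamma$, then}
\begin{equation}\label{conv}
\Big|[\rho,\kappa]-\E\int V_{i+2}\big(\hat X+s\sigma_i(X_i)\eta\big)\,(\rho*\kappa)(d\eta)\Big|
\lesssim h\,\mathcal E_i,
\end{equation}
\emph{where $\hat X=X_i+2hb_i(X_i)+hG_i$.} Put $\Delta b=b_{i+1}(X^\xi)-b_i(X_i)$
and $\Delta\sigma=\sigma_{i+1}(X^\xi)-\sigma_i(X_i)$, and let
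$\Delta=|\Delta b|+|\Delta\sigma|$. These do not depend on $\eta$. With
$e(\eta)=h\Delta b+s\Delta\sigma\,\eta$ we have
\[
M_{i+1}(X^\xi,\eta)=\hat X+s\sigma_i(X_i)(\xi+\eta)+e(\eta).
\]
Since $\nabla V_{i+2}$ is Lipschitz,
\begin{align*}
&V_{i+2}(M_{i+1}(X^\xi,\eta))-V_{i+2}\big(\hat X+s\sigma_i(X_i)(\xi+\eta)\big)\\
&\qquad=\ip{\nabla V_{i+2}(M_{i+1}(X^\xi,\eta))}{e(\eta)}+O\big(h\Delta^2(1+|\eta|^2)\big).
\end{align*}
Integrate against $\kappa(d\eta)$. Because $e$ is affine and $\kappa$
annihilates quadratic polynomials, we may subtract from the gradient its affine
approximation in Lemma \ref{flat} i). The integral of the right side is
therefore bounded in absolute value by
\[
Ch\big(w(X^\xi)^C\alpha_{i+1}(X^\xi)\Delta+\Delta^2\big).
\]
By Lemma \ref{flat} ii), this is at most $Ch(w(X_i)+w(X^\xi))^CY$, where
\[
Y=\alpha_i(X_i)^2+\alpha_{i+1}(X^\xi)^2+\|R_{i+1}(X^\xi)-R_i(X_i)\|^2+|X^\xi-X_i|^2 .
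\]
Now let $\xi$ have law $\gamma$, independently of $(X_i,G_i)$. The second term
of $Y$ has expectation at most $C\mathcal E_i$, by Lemma \ref{prob} ii) and
\eqref{E}. The third has expectation at most $C\E\alpha_i(X_i)^2$, by
\eqref{shift}. The fourth has expectation at most $Ch$. Thus
$\E Y\le C\mathcal E_i$, and \eqref{conv} follows from \eqref{weight}.

\emph{Step 4: the proof of {\rm ii)}.} Since $\nu_p=(1-p)\kappa_0+\gamma$,
\[
\E\,T_{i+1}^{\kappa_0}(X_{i+1})=(1-p)[\kappa_0,\kappa_0]+\sum_{k=1}^d[\rho_k,\kappa_k]
+\Big([\gamma,\kappa_0]-\sum_{k=1}^d[\rho_k,\kappa_k]\Big).
\]
Step 2 applies to the first two terms. Apply Step 3 to each term in the
parentheses. The resulting integrals cancel by \eqref{factor}. Hence
$|\E T_{i+1}^{\kappa_0}(X_{i+1})|\lesssim h\mathcal E_i$. The two remaining
terms of \eqref{deriv} are $O(h)$, so \eqref{E} gives $|v'(p)|\lesssim h/q$. Use
this for $p\in[h,1-h]$, and use $|v'(p)|\le C$ elsewhere. Integration gives
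$|v(1)-v(0)|\lesssim h\log N\lesssim h$.
\end{proof}

The estimate passes from the optimal values to the solutions.

\begin{theorem}\label{sol}
Assume the hypotheses of Theorem \ref{main} {\rm ii)}. For large $N$, let $u^N$
solve \eqref{msvi}, with states $x_i^N$. Let $x^*$ be the state under $u^*$. If
$\psi:\R^{n+m}\to\R$ and $\chi:\R^n\to\R$ have Lipschitz gradients, then for
every $\eps>0$,
\[
\Big|\E\Big[\sum_{i=0}^{N-1}h\psi(x_i^N,u_i^N)+\chi(x_N^N)\Big]
-\E\Big[\int_0^1\psi(x^*,u^*)\,dt+\chi(x^*(1))\Big]\Big|
\le C_{\eps,\psi,\chi}N^{-1/2+\eps}.
\]
\end{theorem}

\begin{proof}
A function with Lipschitz gradient becomes nonnegative and convex after adding a
large multiple of $1+|\cdot|^2$. By linearity, we may therefore assume that
$\psi$ and $\chi$ are nonnegative and convex. Denote the two expectations, as
functionals of the control, by $\Psi^N$ and $\Psi$. For $\theta\in[0,1]$, the
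costs $f+\theta\psi$ and $g+\theta\chi$ satisfy (A2) and (A3) uniformly.

Strong convexity and $J\ge0$ bound the norm of $u^*$. If $u$ is admissible and
at distance $\delta$ from $u^*$, then $J(u)\ge v^*+c\delta^2$ and
$\Psi(u)\ge\Psi(u^*)-C\delta$. Hence
\[
\inf(J+\theta\Psi)=v^*+\theta\Psi(u^*)+O(\theta^2).
\]
The same expansion holds for $J^N+\theta\Psi^N$, uniformly in $N$. Applying
Theorem \ref{main} at $0$ and at $\theta$ gives
$|\Psi^N(u^N)-\Psi(u^*)|\lesssim h/\theta+\theta$. Take $\theta=\sqrt h$.
\end{proof}

\section{The discrete cases and examples}

When $\nu$ has finite support, \eqref{msvi} is a finite-dimensional MSVI with a
monotone Lipschitz map, of the type treated by the algorithms of \cite{RS,YZ}.
Every symmetric $\nu$ has vanishing third moments. Under (A1)--(A3), the rate
$N^{-1+\eps}$ therefore holds for the uniform law on the $2d$ points
$\pm\sqrt d\,e_k$. For $d=1$ it also holds for the normalized sum of $\ell$
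random signs, for each fixed $\ell\ge1$.

The following examples are computed exactly. In all of them $d=m=1$ and $U=\R$.

\begin{example}[The exponent $1$ cannot be increased]
Take $dx=x\,dW$, $x_0=1$, $f=u^2$ and $g=x^2$. Then $v^*=e$, and $v^N=(1+1/N)^N$
for every $\nu$. Thus $v^*-v^N\sim e/(2N)$, however many branches the tree has.
\end{example}

\begin{example}[The third moment matters]
Take $dx=dW$, $x_0=0$, $f=u^2$ and $g=x^2+1+\sin x$. Suppose that
$m_3=\int\xi^3\,d\nu\ne0$. The characteristic function of $\nu$ satisfies
$\log\hat\nu(s)=-s^2/2-\mathrm im_3s^3/6+O(s^4)$. Hence
\[
v^N-v^*=\operatorname{Im}\hat\nu(s)^N=-\frac{m_3}{6\sqrt e}\,N^{-1/2}+O(N^{-1}),
\]
so Theorem \ref{main} i) is sharp.
\end{example}

\begin{example}[Condition (A3) cannot be omitted]
Take $n=2$, $x_0=(1,0)$, $f=0$, $g=|x|^2$ and
\[
dx^1=tu\,dt,\qquad dx^2=t^{3/2}u\,dW .
\]
This is an instance of \cite[Example 2.2]{YZ}, and it satisfies (A1) and (A2).
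For nonanticipative $u$,
$J^N(u)=\E(1+\sum_iht_iu_i)^2+\sum_iht_i^3\E u_i^2$. By Jensen's inequality,
deterministic controls are optimal, and minimizing the quadratic gives
\[
v^N=\Big(1+\sum_{i=1}^{N-1}\frac1i\Big)^{-1}.
\]
In continuous time, the best deterministic control supported on $[\delta,1]$
costs $(1+\log(1/\delta))^{-1}$. Hence $v^*=0$, and $v^N-v^*\sim1/\log N$.
\end{example}

\section{Concluding remark}

Under (A1)--(A3), a fixed branching rule that matches three moments approximates
the optimal value to almost first order, although the value function is only
known to have a Lipschitz gradient. More branching cannot raise the worst-case
order above one. This is a statement about approximation error. The number of
scenarios still grows exponentially with $N$.

The factor $N^\eps$ comes from logarithms and from truncating polynomial
weights. We do not know whether it can be removed. The best order for merely
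convex problems with a bounded control set is not determined here. Nonlinear
dynamics, and monotone problems that do not arise from minimization, are also
outside the present argument.

\appendix
\section{Proof of Lemma \ref{gauss}}

Let $p=1$ and realize $s\xi_i=W(t_{i+1})-W(t_i)$. Enlarge the filtration of $W$
by revealing $G_i$ at time $t_{i+1}$. This does not change $v^*$, as one sees by
conditioning on all the $G_i$. In this proof $u_i,y_i,z_i,F_i,\Gamma_i$ are
evaluated at $X_i$. Put $Y_i=\nabla V_i(X_i)$ and write
\[
Y_{i+1}=y_i+sz_i\xi_i+o_i .
\]
The first two terms form the conditional $L^2$ projection of $Y_{i+1}$ onto the
affine functions of $\xi_i$. So Lemma \ref{flat} i) gives
$\E_i|o_i|^2\le Chw(X_i)^C\alpha_i(X_i)^2$. By \eqref{alpha} with $q=1$ and
\eqref{weight}, and by the Lipschitz continuity of $\nabla V_{i+1}$,
\begin{equation}\label{orth}
\sum_i\E|o_i|^2\lesssim h,\qquad \E|Y_{i+1}-y_i|^2\le Ch .
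\end{equation}

Let $\hat u(t)=u_i$ on $[t_i,t_{i+1})$, and write $\int_i$ for integration over
this interval. Let $u$ be any admissible control, with state $x$. Put
$\delta^2=\E\int_0^1|u-\hat u|^2dt$ and $e_i=x(t_i)-X_i$. The noise
$\sum_ihG_i$ has variance $O(h)$, so the usual Gronwall estimate for the Euler
scheme gives
\begin{equation}\label{euler}
\E|e_N|^2+\sum_i\E\int_i|x(t)-X_i|^2dt\le C(h+\delta^2).
\end{equation}
Freeze the time variable in $f$, and expand $f$ and $g$ about the discrete
solution. This gives
\begin{align*}
J(u)-v(1)={}&\mathcal B+\E\ip{Y_N}{e_N}
+\sum_i\E\int_i\big(\ip{\nabla_xf}{x(t)-X_i}+\ip{\nabla_uf}{u(t)-u_i}\big)dt\\
&+O(h+h\delta^2),
\end{align*}
where $\mathcal B$ is the expected sum of the Taylor remainders. We have
\begin{equation}\label{breg}
c\delta^2-Ch\le\mathcal B\le C(h+\delta^2).
\end{equation}
The upper bound follows from \eqref{euler}. The lower bound is immediate in case
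(a). In case (b), let $\hat x$ be the state under $\hat u$. Then \eqref{euler}
for $\hat u$ and \eqref{coer} give
\[
\mathcal B\ge\tfrac\beta2\E|e_N|^2\ge\tfrac\beta4\E|x(1)-\hat x(1)|^2-Ch\ge c\delta^2-Ch .
\]

By \eqref{env} and $e_0=0$,
\[
\E\ip{Y_N}{e_N}=\sum_i\E\big[\ip{Y_{i+1}}{e_{i+1}-e_i}-h\ip{\Gamma_i}{e_i}\big].
\]
Here $e_{i+1}-e_i=\int_i\tilde b\,dt+\int_i\tilde\sigma\,dW-hG_i$, where
$\tilde b=b(t,x(t),u(t))-b_i(X_i)$ and $\tilde\sigma$ is defined in the same
way. Both have squared $L^2$ norm at most $C(h+\delta^2)$. By It\^o's isometry,
\begin{align*}
\E\ip{Y_{i+1}}{e_{i+1}-e_i}={}&\E\int_i\big(\ip{y_i}{\tilde b}+\ip{z_i}{\tilde\sigma}\big)dt\\
&+\E\Big\langle Y_{i+1}-y_i,\int_i\tilde b\,dt\Big\rangle
+\E\Big\langle o_i,\int_i\tilde\sigma\,dW-hG_i\Big\rangle .
\end{align*}
By \eqref{orth} and the Cauchy--Schwarz inequality, the absolute values of the
terms on the second line sum to $\lesssim h+\sqrt h\,\delta$. Freezing the time
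variable in the coefficients on the first line costs $O(h+h\delta)$. Using the
definitions of $F_i$ and $\Gamma_i$, we arrive at
\[
J(u)-v(1)=\mathcal B+\sum_i\E\int_i\ip{F_i}{u(t)-u_i}\,dt
+\sum_i\E\int_i\ip{\Gamma_i}{x(t)-x(t_i)}\,dt+\mathcal R,
\]
with $|\mathcal R|\lesssim h+\sqrt h\,\delta+h\delta^2$. Only the drift of $x$
contributes to the second sum, which is thus $O(h+h\delta)$. The first sum is
nonnegative by \eqref{foc}, and it vanishes for $u=\hat u$.

Taking $u=\hat u$ gives $v^*-v(1)\lesssim h$. For arbitrary $u$, the term
$c\delta^2$ in \eqref{breg} absorbs the terms containing $\delta$, by Young's
inequality. Hence $v(1)-J(u)\lesssim h$, uniformly in $u$. This proves the
lemma.\qed

\begin{thebibliography}{99}\small

\bibitem{BJ} G. Barles and E. R. Jakobsen, On the convergence rate of
approximation schemes for Hamilton--Jacobi--Bellman equations,
\emph{M2AN Math. Model. Numer. Anal.} 36 (2002), 33--54.

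\bibitem{CF} F. Camilli and M. Falcone, An approximation scheme for the optimal
control of diffusion processes, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 29
(1995), 97--122.

\bibitem{CD} L.-P. Chaintron and S. Daudin, Optimal rate of convergence in the
vanishing viscosity for quadratic Hamilton--Jacobi equations, preprint, 2025.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information
Theory}, 2nd ed., Wiley, 2006.

\bibitem{Ev} L. C. Evans, Adjoint and compensated compactness methods for
Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010), 1053--1088.

\bibitem{HW} K. H{\o}yland and S. W. Wallace, Generating scenario trees for
multistage decision problems, \emph{Management Sci.} 47 (2001), 295--307.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4
convergence for piecewise constant policy approximation of stochastic control
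problems, arXiv:1901.01193.

\bibitem{Kry} N. V. Krylov, On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients,
\emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{KD} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic
Control Problems in Continuous Time}, 2nd ed., Springer, 2001.

\bibitem{LL} C. Le Bris and P.-L. Lions, Existence and uniqueness of solutions
to Fokker--Planck type equations with irregular coefficients, \emph{Comm.
Partial Differential Equations} 33 (2008), 1272--1317.

\bibitem{Pen} T. Pennanen, Epi-convergent discretizations of multistage
stochastic programs, \emph{Math. Oper. Res.} 30 (2005), 245--256.

\bibitem{PR} A. Picarelli and C. Reisinger, Probabilistic error analysis for
some approximation schemes to optimal control problems, arXiv:1810.04691.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Wasserstein continuity of entropy and
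outer bounds for interference channels, \emph{IEEE Trans. Inform. Theory} 62
(2016), 3992--4002.

\bibitem{RSTZ} C. Reisinger, W. Stockinger, M. O. Tsianni and Y. Zhang,
Convergence rates of time discretization in extended mean field control,
arXiv:2509.00904.

\bibitem{RS} R. T. Rockafellar and J. Sun, Solving monotone stochastic
variational inequalities and complementarity problems by progressive hedging,
\emph{Math. Program.} 174 (2019), 453--471.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Stochastic variational
inequalities: single-stage to multistage, \emph{Math. Program.} 165 (2017),
331--360.

\bibitem{Tan} X. Tan, Discrete-time probabilistic approximation of
path-dependent stochastic control problems, arXiv:1407.0499.

\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control
problems with random coefficients: linear stochastic Hamilton systems and
backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003),
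53--75.

\bibitem{YZ} Z. You and H. Zhang, A prediction-correction ADMM for multistage
stochastic variational inequalities, arXiv:2205.03756.

\bibitem{Zh} J. Zhang, A numerical scheme for BSDEs, \emph{Ann. Appl. Probab.}
14 (2004), 459--488.

\end{thebibliography}
\end{document}
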